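# A swapping proof of the false discovery rate guarantee for adaptive novelty detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marandon, Lei, Mary and Roquain showed that their procedure AdaDetect controls the false discovery rate (FDR) in finite samples under exchangeability, and they gave an exact expression for this FDR. We prove their theorem, under the same assumptions, by swapping one test score with the largest calibration score. The proof works directly with the Benjamini–Hochberg threshold. It uses no martingale, no positive dependence and no leave-one-out procedure. A second swap replaces the binomial and beta computations needed for the Storey and quantile variants.

## 1. Introduction

### 1.1. Novelty detection with FDR control

In novelty detection, one has a sample of typical (null) measurements and a test sample, and wants to find the test points that do not follow the null distribution. AdaDetect (Marandon et al., 2024; MLMR hereafter) sets aside $\ell$ null measurements for calibration and learns a score that treats these and the $m$ test points symmetrically. It ranks each test score among the calibration scores and passes the resulting $p$-values to the procedure of Benjamini and Hochberg (1995; BH) at level $\alpha$.

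The main guarantee of MLMR (their Theorem 3.4 and Corollary 3.5) is an exact expression for the FDR, valid for any learning algorithm. When $m_0$ test points are null, it yields

$$
\frac{m_0}{\ell+1}\Big\lfloor \frac{\alpha(\ell+1)}{m}\Big\rfloor\;\le\;\mathrm{FDR}\;\le\;\frac{\alpha m_0}{m}.
$$

Our aim is a simpler proof of the expression and of both bounds.

### 1.2. Existing strategies

The proofs we know fall into three families, compared in Table 1.

The first uses martingales (Weinstein et al., 2017; Mary and Roquain, 2022; Bashari et al., 2023). One builds a reverse filtration, checks a one-step inequality for a ratio of counts, and applies optional stopping. Mary and Roquain also reach the lower bound, with substantially more work.

The second proves that the $p$-values are positively regression dependent on a subset (PRDS) and then applies the theorem of Benjamini and Yekutieli (2001). This route is due to Bates et al. (2023); see also MLMR, Angelopoulos et al. (2024, Chapter 10) and Deng and Fu (2026). It gives only the upper bound.

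The third, leave-one-out, gives the shortest proofs known to us. For each null test point, one takes three steps:

1. Build an auxiliary procedure that is symmetric in this point and the calibration points.
2. Show that it agrees with the real procedure when the point is rejected.
3. Condition on the unordered values of these scores and on all other scores, and show that the rank of the point remains uniform.

MLMR do this with auxiliary $p$-values (their Theorem A.1 and Lemma D.6), which also appear in Gao and Roquain (2026). The $e$-value proofs of Lee and Ren (2024) and Lee et al. (2025) use an auxiliary threshold.

| Proof | Conclusion | Auxiliary procedure | Conditional laws given | External theorem |
|---|---|---|---|---|
| Martingale | both bounds | none | a filtration | optional stopping |
| PRDS | upper bound | none | one $p$-value | Benjamini–Yekutieli |
| Leave-one-out, $e$-values | upper bound | modified threshold | unordered scores | $e$-BH |
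| Leave-one-out, MLMR | exact expression | modified $p$-values | unordered scores | none |
| This paper | exact expression | none | none | none |

*Table 1. What each proof delivers and what it needs.*

### 1.3. Contributions

The idea is as follows. Pool one null test point with the calibration points, and call the highest-scoring member of the pool the *leader*. If the test point is rejected, then it and the leader both lie above the BH threshold, and swapping their scores does not move the threshold. It therefore suffices to look at configurations in which the test point is the leader, counting each one once for every pool member above the threshold. The BH rule fixes that count, and the theorem follows.

- Section 3.2 states the main theorem. Its entire proof is Section A.2, which consists of one short lemma and one chain of equalities.
- Sections 3.3 and 3.4 cover the other FDR results of MLMR. For the Storey and quantile variants, a single swapping argument replaces two separate calculations involving binomial inverse moments, beta integrals and Vandermonde's identity.

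Two ingredients have clear precedents. That BH is insensitive to changes inside its rejection region is classical (see, e.g., Ferreira and Zwinderman, 2006), and it underlies both the martingale and the leave-one-out proofs. Passing to the leader is analogous to the last-card solution of the "next card red" puzzle (Winkler, 2002), where a bet placed at a stopping time is moved to the bottom card of the deck. We have not seen the two combined to compute the FDR.

## 2. Preliminaries

### 2.1. Notation

The data are $Z=(Z_1,\dots,Z_{n+m})$, and the first $n$ entries are null. The calibration indices are $\mathcal C=\{k+1,\dots,n\}$, with $\ell=n-k$. The test indices are $\mathcal T=\{n+1,\dots,n+m\}$. They split into the nulls $\mathcal H_0$, of cardinality $m_0$, and the novelties $\mathcal H_1$. We fix $\alpha\in(0,1]$ and put

$$
N=\ell+1,\qquad a=\alpha N/m .
$$

For a vector $S$, we write $S^{ij}$ for the vector with coordinates $i$ and $j$ swapped. In particular $S^{ii}=S$.

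### 2.2. Criterion

The FDR of a random rejection set $R\subset\mathcal T$ is

$$
\mathrm{FDR}(R)=\sum_{i\in\mathcal H_0}\mathbb E\Big[\frac{\mathbf 1\{i\in R\}}{|R|\vee 1}\Big].
$$

### 2.3. The BH algorithm and its adaptive variants

Given $p=(p_i)_{i\in\mathcal T}$, BH at level $\alpha$ rejects $R=\{i:p_i\le\alpha\hat k/m\}$, where

$$
\hat k=\max\big\{r\in\{0,\dots,m\}:\ \#\{i:p_i\le \alpha r/m\}\ge r\big\}. \tag{1}
$$

We have $|R|=\hat k$, because $|R|\ge\hat k$ and so $r=|R|$ also satisfies the condition in (1).

The adaptive variants run BH at level $\alpha m/G(p)$, where $G(p)$ estimates $m_0$. The estimators of Storey et al. (2004) and Benjamini et al. (2006) are

$$
G^{\rm Storey}(p)=\frac{1+\#\{i:p_i\ge\lambda\}}{1-\lambda},
\qquad
G^{\rm Quant}(p)=\frac{m-k_0+1}{1-p_{(k_0)}},
$$

where $p_{(1)}\le\dots\le p_{(m)}$. We allow $G=\infty$, with $1/\infty=0$.

### 2.4. AdaDetect

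The scores are

$$
S_j=g\big(Z_j;(Z_1,\dots,Z_k),(Z_{k+1},\dots,Z_{n+m})\big),\qquad j\in\mathcal C\cup\mathcal T, \tag{2}
$$

where $g$ is any measurable real function that ignores the order of the entries of its last argument. AdaDetect is BH applied to

$$
p_i=\frac{1+\#\{j\in\mathcal C:S_j>S_i\}}{N},\qquad i\in\mathcal T. \tag{3}
$$

## 3. FDR control

We now state the guarantees of MLMR. The proofs are in Appendix A and use no outside result.

### 3.1. Exchangeability

The three assumptions are those of MLMR.

**Assumption 1.** Given $(Z_i)_{i\in\mathcal H_1}$, the variables $Z_j$, $j\in\{1,\dots,n\}\cup\mathcal H_0$, are exchangeable.

**Assumption 2.** Given $(S_i)_{i\in\mathcal H_1}$, the scores $S_j$, $j\in\mathcal C\cup\mathcal H_0$, are exchangeable.

**Assumption 3.** The scores $S_j$, $j\in\mathcal C\cup\mathcal T$, are almost surely distinct.

**Lemma 3.1.** *For scores of the form (2), Assumption 1 implies Assumption 2.*

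The results below concern arbitrary scores satisfying Assumptions 2 and 3. By Lemma 3.1, they apply to AdaDetect under Assumptions 1 and 3. We mostly use Assumption 2 in the form

$$
S^{ij}\overset{d}{=}S\qquad\text{for all } i\in\mathcal H_0,\ j\in\mathcal C\cup\{i\}. \tag{4}
$$

### 3.2. The FDR expression

**Theorem 3.2** (MLMR, Theorem 3.4 and Corollary 3.5). *Under Assumptions 2 and 3, let $R$ be the output of BH at level $\alpha$ on the $p$-values (3). Then*

$$
\mathrm{FDR}(R)=\sum_{i\in\mathcal H_0}\mathbb E\Big[\frac{\lfloor\alpha(\ell+1)K_i/m\rfloor}{(\ell+1)K_i}\Big], \tag{5}
$$

*where $K_i\in\{1,\dots,m\}$ has the law of $|R|\vee1$ given $p_i=1/(\ell+1)$. Consequently,*

$$
\frac{m_0\lfloor\alpha(\ell+1)/m\rfloor}{\ell+1}\le \mathrm{FDR}(R)\le\frac{\alpha m_0}{m}, \tag{6}
$$

*and $\mathrm{FDR}(R)=\alpha m_0/m$ whenever $\alpha(\ell+1)/m$ is an integer.*

The proof is in Section A.2. MLMR obtain their $K_i$ by running BH on auxiliary $p$-values. Here it is described through the number of rejections of the procedure itself.

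### 3.3. The PRDS property

A set $D\subset[0,1]^{\mathcal T}$ is nondecreasing if $x\in D$ and $y\ge x$ coordinatewise imply $y\in D$.

**Theorem 3.3** (MLMR, Theorem 3.3). *Under Assumptions 2 and 3, let $i\in\mathcal H_0$. Then $p_i$ is uniform on $\{1/N,\dots,1\}$, hence super-uniform. For every nondecreasing measurable $D$, the probability $\mathbb P(p\in D\mid p_i=s/N)$ is nondecreasing in $s\in\{1,\dots,N\}$.*

This is proved in Section A.3. It plays no part in the proof of Theorem 3.2.

### 3.4. FDR bounds for adaptive procedures

For $i\in\mathcal H_0$, let $\mathcal D_i$ be the law of the following vector $p'$. Set $p'_i=1/N$, and $p'_h=0$ for $h\in\mathcal H_1$. Draw $N$ independent uniform variables on $[0,1]$ and sort them as $U_{(1)}>\dots>U_{(N)}$. Given $U$, the remaining coordinates are i.i.d. on $\{1/N,\dots,1\}$, with

$$
\mathbb P(p'_h\le u/N\mid U)=1-U_{(u+1)},\qquad u=1,\dots,\ell .
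$$

**Theorem 3.4** (MLMR, Theorem 3.6). *Under Assumptions 2 and 3, let $G:[0,1]^{\mathcal T}\to(0,\infty]$ be nondecreasing in each coordinate, and let $R$ be the output of BH at level $\alpha m/G(p)$. Then*

$$
\mathrm{FDR}(R)\le\alpha\sum_{i\in\mathcal H_0}\mathbb E\Big[\frac1{G(p)}\,\Big|\,p_i=\frac1N\Big]
\le\alpha\sum_{i\in\mathcal H_0}\mathbb E_{p'\sim\mathcal D_i}\Big[\frac1{G(p')}\Big]. \tag{7}
$$

**Corollary 3.5** (MLMR, Corollary 3.7). *In the same setting, $\mathrm{FDR}(R)\le\alpha$ in both of the following cases:*

- *$G=G^{\rm Storey}$ with $\lambda=b/N$ and $b\in\{2,\dots,\ell\}$;*
- *$G=G^{\rm Quant}$ with $k_0\in\{1,\dots,m\}$.*

The proofs are in Sections A.4 and A.5. We deduce the corollary from the first inequality in (7), so no integration against $\mathcal D_i$ is needed.

## 4. Conclusion and discussion

Leave-one-out proofs construct a statistic that is invariant under all permutations of $\ell+1$ scores. The proof given here needs only that the actual threshold is invariant under a swap of two scores above it. Taking the leader as the second score makes this sufficient, and all three steps listed in Section 1.2 give way to that one observation.

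The simplification we claim concerns Theorem 3.2 and the passage from Theorem 3.4 to Corollary 3.5. Our proofs of Lemma 3.1 and Theorems 3.3 and 3.4 follow the ideas of MLMR, rewritten with swaps to keep the paper self-contained. We do not revisit their results on power.

## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 3.1

Permuting the $Z_j$, $j\in\mathcal C\cup\mathcal H_0$, preserves the law of $Z$. By the symmetry of $g$, it permutes the corresponding scores in the same way and fixes the novelty scores. The law of the whole vector $S$ is therefore invariant under these permutations, which is Assumption 2. ∎

### A.2. Proof of Theorem 3.2

Let $c_1>\dots>c_\ell$ be the calibration scores, and set $c_0=+\infty$ and $c_N=-\infty$. By (3), for $u\in\{0,\dots,N\}$,

$$
p_i\le u/N\iff S_i>c_u. \tag{8}
$$

Put $t_r=c_{\lfloor ar\rfloor}$. Then $\hat k$ is the largest $r$ such that at least $r$ test scores exceed $t_r$, and $R$ is the set of test points whose scores exceed $T=t_{\hat k}$. Write $K=\hat k\vee1$.

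**Lemma A.1.** *For $i\in\mathcal T$ and $j\in\mathcal C\cup\{i\}$, the quantity*

$$
W_{ij}=\frac{\mathbf 1\{S_i>T,\ S_j>T\}}{K}
$$

*has the same value at $S$ and at $S^{ij}$.*

*Proof.* We may assume that $j\ne i$ and that one of the two values is nonzero. Since the swap is an involution, we may take it to be the value at $S$. For every $r\ge\hat k$, we then have $S_i,S_j>T\ge t_r$. So the swap replaces one calibration score above $t_r$ by another score above $t_r$, and does the same for one test score. This changes neither $t_r$ nor the number of test scores above it. Hence $\hat k$, $T$ and $W_{ij}$ are unchanged. ∎

Fix $i\in\mathcal H_0$, let $B=\mathcal C\cup\{i\}$, and let $J$ be the index of the largest score in $B$. Swapping $i$ and $j$ turns the event $\{J=j\}$ into $\{J=i\}=\{p_i=1/N\}$. By (4), this event has probability $1/N$.

Since $S_J\ge S_i$, we have $\mathbf 1\{i\in R\}/K=W_{iJ}$. Therefore

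$$
\mathbb E\Big[\frac{\mathbf 1\{i\in R\}}{K}\Big]
=\sum_{j\in B}\mathbb E\big[\mathbf 1\{J=j\}\,W_{ij}\big]
=\sum_{j\in B}\mathbb E\big[\mathbf 1\{J=i\}\,W_{ij}\big]
=\mathbb E\Big[\mathbf 1\{J=i\}\,\frac{\lfloor aK\rfloor}{K}\Big]. \tag{9}
$$

The second equality follows from (4) and Lemma A.1. The third is a count on the event $\{J=i\}$:

- If $i\in R$, then $T=c_{\lfloor aK\rfloor}$. The members of $B$ above $T$ are $i$ and $\lfloor aK\rfloor-1$ calibration points.
- If $i\notin R$, then every $W_{ij}$ is zero. By (1), any $p$-value at most $\alpha K/m$ is rejected. So $1/N=p_i>\alpha K/m$, and $\lfloor aK\rfloor$ is zero too.

Summing (9) over $i\in\mathcal H_0$ gives (5). The inequalities $\lfloor a\rfloor\le\lfloor aK\rfloor/K\le a$ give (6), and the two bounds coincide when $a$ is an integer. ∎

### A.3. Proof of Theorem 3.3

Keep $i\in\mathcal H_0$ and $B$ as above. Let $J_s$ be the index of the $s$-th largest score in $B$, so that $\{J_s=i\}=\{p_i=s/N\}$. Let $p^{(s)}$ be the vector of $p$-values computed from $S^{iJ_s}$. Theorem 3.3 is immediate from the next lemma, which is a form of Theorem A.1 of MLMR.

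**Lemma A.2.** *For each $s\in\{1,\dots,N\}$, we have $\mathbb P(p_i=s/N)=1/N$, and $p^{(s)}$ has the law of $p$ given $p_i=s/N$. Moreover, $p^{(1)}\le\dots\le p^{(N)}$ coordinatewise.*

*Proof.* By (4), for every measurable set $A$,

$$
\mathbb P(S^{iJ_s}\in A)=\sum_{j\in B}\mathbb P(S^{ij}\in A,\ J_s=j)=N\,\mathbb P(S\in A,\ J_s=i).
$$

Taking $A$ to be the whole space gives the first claim, and general $A$ gives the second. Finally, $Np^{(s)}_i=s$, and for $h\in\mathcal T\setminus\{i\}$,

$$
Np^{(s)}_h=1+\#\{j\in B:S_j>S_h\}-\mathbf 1\{S_{J_s}>S_h\}.
$$

Both expressions are nondecreasing in $s$. ∎

In particular, the variable $K_i$ in (5) can be realized on the original probability space as $\hat k(p^{(1)})\vee1$.

### A.4. Proof of Theorem 3.4

Fix $i\in\mathcal H_0$, and let $R_s$ be the output of the adaptive procedure on $p^{(s)}$. As $s$ grows, the $p$-values cannot decrease and the level cannot increase, so $|R_s|$ is nonincreasing. If $u$ is the largest $s$ with $i\in R_s$, then

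$$
\frac1N\sum_{s=1}^N\frac{\mathbf 1\{i\in R_s\}}{|R_s|\vee1}
\le\frac{u/N}{|R_u|}\le\frac{\alpha}{G(p^{(u)})}\le\frac{\alpha}{G(p^{(1)})}.
$$

The middle inequality holds because $p^{(u)}_i=u/N$ is rejected. If there is no such $u$, the left side is zero and the final bound still holds. Taking expectations, applying Lemma A.2 and summing over $i$ gives the first inequality in (7).

For the second, set the novelty coordinates of $p^{(1)}$ to zero, which can only increase $1/G$. The other coordinates depend only on the ordering of $(S_j)_{j\in\mathcal C\cup\mathcal H_0}$, which is uniform by Assumptions 2 and 3. To find their law, we may thus take these scores to be i.i.d. uniform on $[0,1]$.

With $U=(S_j)_{j\in B}$, the calibration scores of $S^{iJ_1}$ are $U_{(2)}>\dots>U_{(N)}$. By (8), for $h\in\mathcal H_0\setminus\{i\}$ and $1\le u\le \ell$, we have $p_h^{(1)}\le u/N$ exactly when $S_h>U_{(u+1)}$. These $S_h$ are i.i.d. uniform and independent of $U$, so the resulting law is $\mathcal D_i$. ∎

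### A.5. Proof of Corollary 3.5

The event $\{p_i=1/N\}=\{S_i>c_1\}$ has probability $1/N$. By (7), it suffices to show that

$$
\sum_{i\in\mathcal H_0}\mathbb E\Big[\mathbf 1\{S_i>c_1\}\frac{N}{G(p)}\Big]\le1. \tag{10}
$$

For each estimator, we give nonnegative functions $w_j$ ($j\in\mathcal C$) and $v_i$ ($i\in\mathcal T$) of the scores such that

$$
\sum_{j\in\mathcal C}w_j=\frac N{G(p)},\qquad
\sum_{i\in\mathcal T}v_i\le1,\qquad
w_j(S)\le v_i(S^{ij})\ \text{ whenever } S_i>c_1. \tag{11}
$$

This is enough. If $S_i>c_1$, then $j$ holds the largest calibration score after the swap. By (4) and (11), the left side of (10) is

$$
\sum_{i\in\mathcal H_0}\sum_{j\in\mathcal C}\mathbb E\big[\mathbf 1\{S_i>c_1\}\,w_j\big]
\le\sum_{i\in\mathcal H_0}\sum_{j\in\mathcal C}\mathbb E\big[\mathbf 1\{S_j=c_1\}\,v_i\big]\le1 .
$$

**Storey estimator.** Let $M_u$ be the number of test scores below $c_u$, and take

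$$
w_j=\frac{\mathbf 1\{S_j<c_{b-1}\}}{1+M_{b-1}},\qquad v_i=\frac{\mathbf 1\{S_i<c_b\}}{M_b\vee1}.
$$

By (8), exactly $M_{b-1}$ of the $p$-values are at least $\lambda$. Also, $N-b=N(1-\lambda)$ calibration scores lie below $c_{b-1}$. This gives the first condition in (11), and the second is clear.

For the third, suppose that $S_i>c_1$ and $S_j<c_{b-1}$. The swap adds one calibration score above $c_{b-1}$ and one test score below it. So the new $c_b$ is the old $c_{b-1}$, the new score of $i$ lies below it, and the new $M_b$ is the old $1+M_{b-1}$. Thus $v_i(S^{ij})=w_j(S)$.

**Quantile estimator.** Let $x$ be the $k_0$-th largest test score, let $d=m-k_0+1$, and take

$$
w_j=\frac{\mathbf 1\{S_j<x\}}{d},\qquad v_i=\frac{\mathbf 1\{S_i\text{ is among the $d$ smallest test scores}\}}{d}.
$$

By (3), exactly $N(1-p_{(k_0)})$ calibration scores lie below $x$. This gives the first condition in (11), and the second is clear.

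For the third, if $S_j<x$, then at most $d-1$ test scores lie below $S_j$. After the swap, $i$ therefore holds one of the $d$ smallest test scores, and $v_i(S^{ij})=w_j(S)$. ∎
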